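\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\G}{\mathcal G}
\newcommand{\Hs}{\mathcal H}
\newcommand{\hg}{\widehat\gamma}
\newcommand{\hd}{\widehat d}
\newcommand{\ind}{\mathbf 1}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\cont}[1]{\medskip\noindent\textbf{Example~\ref{#1}---continued.}\ }

\title{\textsc{Process Limits for Estimators of\\ Conditional Distributions}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Delta-method inference on functionals of a conditional distribution starts from a weak limit for the estimation error, viewed as a process in outcomes and covariates. Escanciano and Gazzei (2026) conjecture that fully nonparametric estimators commonly lack such a limit. We settle the question for arbitrary estimators. One tuning-free transformation, which uses the estimator as a black box, removes every tight limit that occurs at a rate slower than root-$n$: under each distribution where the limit exists, the transformed estimator has an error of smaller order. Root-$n$ limits occur only on null sets. The conjecture therefore holds, almost everywhere, for every estimator at an optimal rate. It does not hold for every estimator at its own rate. The last iterate of kernel stochastic gradient descent satisfies a functional central limit theorem in the uniform norm, with rate exponents arbitrarily close to the minimax exponent. Finally, we allow arbitrary norms. On convex models, some estimator and some norm justify the delta method for smooth functionals if and only if the model is pregaussian. This condition agrees with the $n^{-1/4}$ rule of debiased estimation up to a logarithmic factor.
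\end{abstract}

\section{Introduction}

Counterfactual distributions, control variables, and conditional ranks are all built from a conditional cumulative distribution function (CCDF). The classical way to conduct inference on them is to show that $r_n(\hg_n-\gamma)$ converges weakly to a tight process indexed by outcomes and covariates, and then to apply the functional delta method. This works well for distribution regression and linear quantile regression (Chernozhukov, Fern\'andez-Val, and Melly, 2013; Chernozhukov et al., 2025). Whether it can work with a fully nonparametric first step has been unclear.

Escanciano and Gazzei (2026) develop debiased moments for these parameters in order to dispense with the process limit. They motivate their approach by conjecturing that, at their natural stochastic rates, fully nonparametric CCDF estimators commonly have no uniform process limit. The existing evidence concerns particular smoothers. Nishiyama (2011) and Stupfler (2016) treat kernel density estimators, and Belloni et al.\ (2015, Comment~4.7) discuss series estimators. Their arguments use the form of the estimator. They do not cover forests, boosting, neural networks, or estimators designed to have a limit, and they leave open the use of a weaker norm.

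The closest results for general estimators impose local uniformity. The convolution theorem restricts the root-$n$ limits of regular estimators (van der Vaart and Wellner, 1996, Theorem~3.11.2), and Pfanzagl (2000) excludes locally uniform convergence in law at the optimal rate for certain scalar nonparametric functionals. For scalar functionals uniformity is essential, since a kernel estimator at one point can be both rate optimal and asymptotically normal. We show that for the entire process the obstruction is already present under a fixed distribution.

We obtain four results. The first and main one is that a process limit at a nonparametric rate can always be removed. We give one transformation of an arbitrary estimator that requires no knowledge of the model, the rate, or the limit. Whenever $r_n(\hg_n-\gamma)$ is asymptotically tight and $1\ll r_n\ll\sqrt n$, the transformed estimator has error $o_P(1/r_n)$. This holds under every distribution with a positive covariate density, without any smoothness condition. In particular, no estimator has a process limit at the minimax rate at almost every point of a H\"older ball, for an explicit prior. Indeed, the limit fails at almost every point.

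Second, a root-$n$ limit on a non-null set of distributions forces the norm to be generated by a pregaussian class. This excludes the uniform norm in every fully nonparametric model, however smooth. The result is an infinite-dimensional consequence of Le Cam's almost-everywhere convolution argument.

Third, the failure is not universal. The last iterate of one-pass stochastic gradient descent in a reproducing kernel Hilbert space has a tight, nondegenerate Gaussian limit in the uniform norm, at the rate of its own standard deviation. On periodic H\"older balls it attains every rate exponent below the minimax one, so the boundary in the first result is sharp. Classical limit theorems for stochastic approximation assume finite dimension or a spectral gap (Walk, 1977; Pflug, 1986), and neither is available here. Work on the kernel algorithm provides risk bounds (Ying and Pontil, 2008) and Gaussian approximations for the averaged iterates (Liu, Shang, and Yang, 2023).

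Fourth, we determine what can be recovered by changing the norm. Root-$n$ limits in weak norms are known to exist, also beyond Donsker classes (Radulovi\'c and Wegkamp, 2000; Mendelson and Zinn, 2006; Gin\'e and Nickl, 2008). Their use for plug-in inference goes back at least to Dudley (1990) and Bickel and Ritov (2003), and Jain and Luedtke (2026) obtain such a limit for conditional distributional effects. We give a condition that is necessary as well as sufficient, over all estimators and all norms. For conditional rank-rank regression with $d$ covariates, it requires H\"older smoothness above $d/2$.

Section~\ref{sec:setting} fixes the setting. Sections~\ref{sec:slow} and~\ref{sec:root} treat nonparametric and root-$n$ rates. Section~\ref{sec:sgd} studies stochastic gradient descent, and Section~\ref{sec:delta} characterizes the reach of the delta method. All proofs are in the Appendix.

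\section{Setting and Motivating Examples}\label{sec:setting}

Let $W_i=(Y_i,X_i)$, $i\ge1$, be independent copies of $(Y,X)\sim P$. The outcome is real, and $X\in\X=[0,1]^d$ has a positive Lebesgue density. We impose nothing else on $P$ unless stated. Let $\gamma(y,x)$ be a Borel version of $P(Y\le y\mid X=x)$. A \emph{learner} is a sequence $\hg_n$ of jointly Borel functions of $(y,x)$ and $W_1,\dots,W_n$ that are bounded in $(y,x)$. Constants $c$ and $C$ may change between displays.

We measure error by the essential uniform norm
\[
\|h\|=\sup_{y\in\mathbb Q}\ \operatorname*{ess\,sup}_{x\in\X}|h(y,x)|.
\]
It ignores null sets of covariates, on which $\gamma$ is not identified, and equals the uniform norm $\|h\|_\infty$ for continuous $h$. Let $(y_j,A_j)_{j\ge1}$ enumerate the pairs of a rational threshold and a dyadic cube. By martingale convergence,
\begin{equation}\label{eq:norm}
\|h\|=\sup_j\big|\E[h(y_j,X)\mid X\in A_j]\big|.
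\end{equation}
In particular, norms of estimation errors are random variables.

A learner has a \emph{process limit} at $P$, with rate $r_n$, if $Z_n=r_n(\hg_n-\gamma)$ converges weakly in $\ell^\infty(\mathbb R\times\X)$ to a tight Borel element. We call $Z_n$ \emph{asymptotically tight} if, for every $\epsilon>0$, there is a finite set $F$ of bounded Borel functions with
\begin{equation}\label{eq:tight}
\limsup_{n\to\infty}P\Big(\min_{z\in F}\|Z_n-z\|>\epsilon\Big)\le\epsilon .
\end{equation}
A process limit implies \eqref{eq:tight} by the portmanteau theorem. The limit may be biased, non-Gaussian, or discontinuous, and both the limit and the rate may depend on $P$. We always center at $\gamma$, as the delta method requires.

\begin{example}[H\"older balls]\label{ex:holder}
Fix $s>0$ and $L>1$. Let $\mathcal P_s$ contain the laws for which $X$ is uniform, $Y\in[0,1]$ has a conditional density $p(y\mid x)\in[1/2,2]$, and each $x\mapsto p(y\mid x)$ has a periodic extension with $C^s$ norm at most $L$. The minimax rate in the uniform norm is Stone's (1982) rate
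\[
r_n^*=(n/\log n)^{s/(2s+d)}.
\]
The question is whether any learner has a process limit at this rate.
\end{example}

\begin{example}[Counterfactual distributions]\label{ex:cf}
For a given covariate law $F_X^*$, the plug-in estimator of the counterfactual distribution is $\int\hg_n(y,x)F_X^*(dx)$. The question is whether its root-$n$ consistency is compatible with a process limit for the first step.
\end{example}

\begin{example}[Conditional rank-rank regression]\label{ex:rank}
Let $Y=(Y_1,Y_2)$ collect the incomes of two generations, with continuous conditional marginal distribution functions $F_1$ and $F_2$. The coefficient of Chernozhukov et al.\ (2025) is
\[
\theta=12\,\E[F_1(Y_1\mid X)F_2(Y_2\mid X)]-3 .
\]
Since $\theta$ averages over $X$, it may be differentiable in a norm much weaker than the uniform one. The question is when some norm justifies the delta method.
\end{example}

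\section{Limits at Nonparametric Rates}\label{sec:slow}

Tightness means that the normalized error has, approximately, only finitely many possible shapes, and that the same shapes recur as the sample grows. Fits on small blocks of data therefore reveal the possible shapes. A validation sample can then tell which one occurred in the full fit. The following procedure implements this idea.

\begin{algorithm}\label{alg}
Use $W_1,\dots,W_n$ for training and $W_{n+1},\dots,W_{2n}$ for validation.
\begin{enumerate}
\item Compute $\hg_n$. Cut consecutive disjoint blocks of sizes $1,2,\dots,k_n=\lfloor\sqrt n\rfloor$ from the start of the training sample, and let $\hg^{(k)}$ be the fit on the block of size $k$. Put
\[
u_k=(\hg^{(k)}-\hg_n)/\|\hg^{(k)}-\hg_n\|,
\]
with $u_k=0$ if the denominator is zero.
\item Let $N_j$ count the validation observations with $X_i\in A_j$. For a function $h$, define
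\[
\hd(h)=\sup_{j:\,N_j>0}\bigg(\Big|\frac1{N_j}\sum_{n<i\le 2n:\,X_i\in A_j}\big[h(y_j,X_i)-\ind\{Y_i\le y_j\}\big]\Big|-\sqrt{j/N_j}\bigg)_+ .
\]
\item Form the candidates $c_k=\hg_n-\hd(\hg_n)u_k$. Return $\widetilde\gamma_n=c_{\hat l}$, where $\hat l$ is the first minimizer over $l\le k_n$ of
\[
Q(l)=\sum_{k\le k_n}2^{-k}\,\big|\,\|c_l-c_k\|-\hd(c_k)\big| .
\]
\end{enumerate}
\end{algorithm}

The statistic $\hd(h)$ estimates the distance from $h$ to $\gamma$. The last step selects the candidate whose distances to the other candidates best match those of $\gamma$. The output is an affine combination of two fits of the original learner. The use of small blocks is borrowed from subsampling (Politis and Romano, 1994), and the selection step is in the spirit of Yatracos (1985).

\begin{theorem}[Removal of process limits]\label{thm:remove}
For every learner and every $P$, the following hold.
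\begin{enumerate}
\item[(i)] $\|\widetilde\gamma_n-\gamma\|\le2\|\hg_n-\gamma\|+O_P(n^{-1/2})$.
\item[(ii)] If $r_n\to\infty$, $r_n=o(\sqrt n)$, and $r_n(\hg_n-\gamma)$ is asymptotically tight under $P$, then
\[
r_n\|\widetilde\gamma_n-\gamma\|\to_P0 .
\]
\end{enumerate}
\end{theorem}

A Hodges-type modification improves an estimator at distributions chosen in advance. Algorithm~\ref{alg} improves it simultaneously at all distributions where it has a process limit at a nonparametric rate, and preserves its nonparametric rate elsewhere. The gain may appear slowly, so we use the algorithm as a proof device and do not recommend it for practice.

Given a prior $\Pi$ on laws, call a rate $r_n$ \emph{unbeatable} if every learner satisfies $r_n\|\hg_n-\gamma\|\to_P0$ only on a $\Pi$-null set.

\begin{corollary}[No limit at an optimal rate]\label{cor:opt}
Let $r_n\uparrow\infty$, $r_n=o(\sqrt n)$, and $r_{2n}=O(r_n)$. If $r_n$ is unbeatable, then for every learner and $\Pi$-almost every $P$, the sequence $r_n(\hg_n-\gamma)$ is not asymptotically tight.
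\end{corollary}

Some such hypothesis is necessary: if a learner has uniform error $o_P(1/r_n)$, adding noise of order $1/r_n$ creates a limit. The null set is also necessary, because a learner may be tailored to a parametric submodel.

\cont{ex:holder}
\begin{proposition}\label{prop:holder}
There is a prior $\Pi$ on $\mathcal P_s$ for which $r_n^*$ is unbeatable. Hence, for every learner and $\Pi$-almost every $P$, there is no process limit at any rate with $\liminf r_n/r_n^*>0$.
\end{proposition}

\begin{remark}[Other norms]
The proof of Theorem~\ref{thm:remove} uses only properties \eqref{eq:A1} and \eqref{eq:A2} of $\hd$. For density estimation on $[0,1]^d$ in $L^q$, $1\le q\le\infty$, write the norm as $\sup_j|\int f_jh|$ with bounded $f_j$. Both properties hold for
\[
\hd(h)=\sup_j\Big(\Big|\int f_jh-P_nf_j\Big|-\|f_j\|_\infty\sqrt{j/n}\Big)_+,
\]
where $P_n$ is the validation average. The theorem thus applies to all density estimators in the norms that Nishiyama (2011) and Stupfler (2016) study for kernel estimators.
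\end{remark}

\section{Limits at the Root-$n$ Rate}\label{sec:root}

In this section and Section~\ref{sec:delta}, $Y$ takes values in a unit cube, $\nu$ is Lebesgue measure in $(y,x)$, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ refer to $L^2(\nu)$. Let
\[
\mathcal T=\Big\{h\in L^2(\nu):\int h(y,x)\,dy=0\text{ for a.e. }x\Big\},
\]
and let $\pr$ be the orthogonal projection on $\mathcal T$. A subset of $L^2(\nu)$ is \emph{pregaussian} if it is totally bounded and the isonormal Gaussian process has a version with uniformly continuous paths on it.

A \emph{full cube} is a family of laws $P_t$ with uniform $X$ and conditional densities
\[
p_t=p_0+\sum_{j\ge1}t_je_j,\qquad t\in(-1,1)^{\mathbb N}.
\]
Here $p_0$ is a bounded conditional density, the $e_j\in\mathcal T$ are linearly independent with dense span in $\mathcal T$, and $\sum_j\|e_j\|_\infty<\inf p_0$. Null sets refer to independent uniform $t_j$. Containing a full cube is a weak meaning of ``fully nonparametric,'' since the $e_j$ may be trigonometric polynomials that shrink arbitrarily fast.

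\begin{theorem}[Root-$n$ limits]\label{thm:root}
Let $\mathcal F\subset L^2(\nu)$ be countable, and let $\widehat m_n(f)$ be any estimators of $P_tf$. Suppose that $\{\sqrt n(\widehat m_n(f)-P_tf)\}_{f\in\mathcal F}$ converges weakly to a tight limit in $\ell^\infty(\mathcal F)$ for all $t$ in a non-null subset of a full cube. Then $\pr\mathcal F$ is pregaussian.
\end{theorem}

Together with Theorem~\ref{thm:remove}, this covers all rates that are comparable with $\sqrt n$.

\cont{ex:cf}
\begin{corollary}\label{cor:all}
Fix a learner and a full cube with scalar $Y$. For almost every $t$, the following holds. If the learner has a process limit $Z$ at $P_t$, where $r_n\to\infty$ and $r_n/\sqrt n$ converges in $[0,\infty]$, then
\[
r_n=o(\sqrt n)\qquad\text{and}\qquad r_n\|\widetilde\gamma_n-\gamma\|\to_P0 .
\]
Unless $\|Z\|=0$ almost surely, the plug-in counterfactual distribution also fails to be root-$n$ consistent for some $F_X^*$ that is uniform on a dyadic cube.
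\end{corollary}

A learner whose plug-in counterfactuals are root-$n$ consistent thus has no nonzero process limit at any such rate, outside a null set.

\section{A Learner with a Process Limit}\label{sec:sgd}

The preceding results suggest that only contrived learners have process limits. This is not so. Let $K$ be a positive-definite kernel on $\X$ with $K(x,x)\le1$. Let $\Hs$ be its reproducing kernel Hilbert space, and write $K_x=K(x,\cdot)$. For a step size $\eta=\eta_n$, start from $\gamma^0=0$ and iterate
\begin{equation}\label{eq:sgd}
\gamma^i(y,x)=\gamma^{i-1}(y,x)+\eta K(X_i,x)\big[\ind\{Y_i\le y\}-\gamma^{i-1}(y,X_i)\big],\qquad i\le n .
\end{equation}
The learner is the last iterate $\hg_n=\gamma^n$. This is stochastic gradient descent for least-squares distribution regression. Write $\gamma_y=\gamma(y,\cdot)$, $Tf=\E[K_Xf(X)]$, and $S=I-\eta T$.

\begin{assumption}\label{ass:sgd}
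$P(0<Y\le1)=1$ and $\gamma$ is continuous. For some $\zeta>0$ and $C<\infty$:
\begin{enumerate}
\item[(i)] $\eta\to0$, $n\eta\to\infty$, and $\|K_x-K_{x'}\|_\Hs\le C|x-x'|^\zeta$;
\item[(ii)] $\max_{0\le i\le n}\|S^i(\gamma_y-\gamma_{y'})\|_\infty\le C|y-y'|^\zeta$;
\item[(iii)] $\max_{n/2\le i\le n}\sup_y\|S^i\gamma_y\|_\infty=o(\sqrt\eta)$.
\end{enumerate}
\end{assumption}

Part (iii) is an undersmoothing condition. Proposition~\ref{prop:sgd} gives primitive conditions for all three parts.

\begin{theorem}[Functional central limit theorem]\label{thm:sgd}
Under Assumption~\ref{ass:sgd}, $\eta^{-1/2}(\hg_n-\gamma)$ converges weakly in $\ell^\infty(\mathbb R\times\X)$ to a tight centered Gaussian process with covariance
\begin{equation}\label{eq:cov}
\int_0^\infty\E\big[(e^{-tT}K_x)(X)\,(e^{-tT}K_{x'})(X)\,\Gamma_X(y,y')\big]\,dt,
\end{equation}
where $\Gamma_x(y,y')=\gamma(y\wedge y',x)-\gamma(y,x)\gamma(y',x)$. The variance at $(y,x)$ is positive if $K(x,x)>0$ and $0<\gamma(y,x)<1$.
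\end{theorem}

When $Y$ is independent of $X$, the covariance reduces to $\frac12K(x,x')\Gamma(y,y')$, whatever the covariate law. To see the mechanism, recall that a series estimator gives each fitted coefficient a variance of order $1/n$, so its error resembles white noise. The recursion \eqref{eq:sgd} estimates an eigendirection of $T$ with eigenvalue $\lambda$ from roughly the last $1/(\eta\lambda)$ observations. The resulting variances are of order $\eta\lambda$ and are summable. The limit exists because early observations are forgotten, and Theorem~\ref{thm:remove} shows that some such inefficiency is unavoidable.

\begin{proposition}\label{prop:sgd}
Let $a>d/2$ and $\eta=n^{-2\beta}$, so that the rate is $n^\beta$. Assumption~\ref{ass:sgd} holds in each of the following cases.
\begin{enumerate}
\item[(a)] $\Hs$ is the Sobolev space $H^a(\X)$ with an equivalent norm, $P(0<Y\le 1)=1$, the density of $X$ is bounded away from zero, $y\mapsto\gamma_y$ is H\"older continuous into $H^a(\X)$, and $0<\beta<(2a-d)/(8a-2d)$.
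\item[(b)] $P\in\mathcal P_s$, $K(x,x')$ is a positive multiple of $\sum_{k\in\mathbb Z^d}(1+|k|^2)^{-a}\cos\{2\pi k\cdot(x-x')\}$, and $0<\beta<s/(2s+2a)$.
\end{enumerate}
\end{proposition}

\cont{ex:holder} Let $a\downarrow d/2$ in part (b). For each $0<\beta<s/(2s+d)$, stochastic gradient descent has a nondegenerate process limit with rate $n^\beta$ at every $P\in\mathcal P_s$. By Proposition~\ref{prop:holder}, no learner has this property at the rate $r_n^*$.

\section{The Reach of the Functional Delta Method}\label{sec:delta}

Root-$n$ inference by the delta method must use a norm weaker than the uniform norm. The norm must nevertheless be strong enough for the target to be differentiable. We now determine when both requirements can be met.

Let $\G$ be a set of conditional densities. Call $p\in\G$ \emph{interior} if $p+\epsilon(\G-\G)\subset\G$ for some $\epsilon>0$.

\begin{assumption}\label{ass:model}
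$\G$ is convex, is closed in $L^2(\nu)$, and has an interior point. Its elements take values in $[c_0,1/c_0]$ for some $c_0\in(0,1)$, and $\G-\G$ spans a dense subspace of $\mathcal T$.
\end{assumption}

The model $\mathcal P$ consists of the joint densities $g(x)p(y\mid x)$ with $p\in\G$ and $c_0\le g\le1/c_0$. The covariate density $g$ is unknown and need not be smooth. We identify laws with their densities. A law is interior if $p$ is interior and $g$ is bounded away from $c_0$ and $1/c_0$.

Consider targets
\[
\theta(P)=\int M\{p(\cdot\mid x)\}\,g(x)\,dx .
\]
Call $\theta$ \emph{smooth} if $M$ has a Lipschitz gradient $a_p$ in $L^2(dy)$. That is, for outcome densities $p,q$ with values in $[c_0,1/c_0]$,
\[
\Big|M(q)-M(p)-\int a_p(q-p)\,dy\Big|+\int(a_q-a_p)^2dy\le C\int(q-p)^2dy .
\]
Call it \emph{curved} if, in addition, $\int(a_q-a_p)(q-p)\,dy\ge c\int(q-p)^2dy$ for some $c>0$. Negative conditional entropy is an example. Applying these formulas at each $x$, set
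\[
\psi_p=M(p)+a_p-\int a_p\,p\,dy .
\]
Then $\psi_p-\theta$ is the locally robust score of Escanciano and Gazzei (2026).

We say that \emph{the delta method applies} to $\theta$ if there are a norm on the linear span of $\mathcal P$, with completion $\mathbb D$, and estimators $\widehat P_n\in\mathcal P$ such that, at every interior $P$:
\begin{enumerate}
\item[(D1)] $\sqrt n(\widehat P_n-P)$ converges weakly in $\mathbb D$ to a tight limit;
\item[(D2)] $\theta:\mathcal P\subset\mathbb D\to\mathbb R$ is Hadamard differentiable at $P$, with a derivative that is linear and continuous on $\mathbb D$.
\end{enumerate}
Continuous linear functionals of $\widehat P_n$ are assumed measurable. The norm and the estimator may be designed for $\theta$ and $\G$, but may not depend on the true law. Neither regularity nor a Gaussian limit is required.

Let $\rho_n=\inf_{\widehat p}\sup_{P\in\mathcal P}\E\|\widehat p-p\|_2$ be the minimax risk for the conditional density.

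\begin{theorem}[Characterization]\label{thm:delta}
Under Assumption~\ref{ass:model}, the following are equivalent:
\begin{enumerate}
\item[(i)] $\G$ is pregaussian;
\item[(ii)] the delta method applies to every smooth target;
\item[(iii)] the delta method applies to at least one curved target.
\end{enumerate}
Under (i), $\widehat P_n$ can be chosen so that $\theta(\widehat P_n)$ is asymptotically linear with influence function $\psi_p-\theta$ at every interior law. Moreover, for every $b>1/2$,
\[
\rho_n=O\{n^{-1/4}(\log n)^{-b}\}\quad\Longrightarrow\quad\text{(i)}\quad\Longrightarrow\quad\rho_n=o(n^{-1/4}).
\]
\end{theorem}

The last condition is the usual first-step requirement of debiased estimation (Chernozhukov et al., 2018), here in the density norm. Up to a logarithmic factor, the two methods therefore cover the same models in this setting. They differ in the estimators they admit. Debiasing accepts any sufficiently accurate learner, whereas our construction for the delta method is specific to the model.

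\cont{ex:rank} The rank-rank coefficient is smooth, because $M$ is a cubic polynomial in $p$ with a bounded kernel. It is not curved, but a necessity result still holds. Let $\G$ be the $L^2$ closure of the conditional densities on $[0,1]^2$ with values in $[c_0,1/c_0]$ whose $y$-derivatives of orders zero to two have $C^s$ norm in $x$ at most $L>1$.

\begin{proposition}\label{prop:rank}
On this model, the delta method applies to the conditional rank-rank coefficient if and only if $s>d/2$.
\end{proposition}

\section{Conclusions}

A uniform process limit for a fully nonparametric CCDF estimator is a sign of inefficiency. At a rate slower than root-$n$, the entire limit can be estimated and subtracted. At the root-$n$ rate, it can occur only on a null set. This proves the conjecture of Escanciano and Gazzei (2026) for all learners at unbeatable rates and for all learners with root-$n$ consistent plug-in counterfactuals. Stochastic gradient descent shows that these qualifications are needed. Gaussian approximations that change with $n$, as in Chernozhukov, Chetverikov, and Kato (2014), do not require tightness and are unaffected.

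Weaker norms restore the delta method for smooth targets exactly on pregaussian models. That characterization assumes convexity, bounded densities, and one norm for the whole model. We leave open its extension to nonconvex models and to targets, such as conditional quantiles, that lack a Lipschitz gradient.

\appendix

\section{Proofs for Nonparametric Rates}

Throughout the Appendix, $\varepsilon_i(y)=\ind\{Y_i\le y\}-\gamma(y,X_i)$, and VW refers to van der Vaart and Wellner (1996).

\begin{proof}[Proof of Theorem~\ref{thm:remove}]
\emph{Step 1: an upper bound for $\hd$.}
Let $\bar\varepsilon_j$ be the average of $\varepsilon_i(y_j)$ over the validation observations in $A_j$, and put
\[
\xi_n=\hd(\gamma)=\sup_{j:\,N_j>0}\big(|\bar\varepsilon_j|-\sqrt{j/N_j}\big)_+ .
\]
Given the covariates, Hoeffding's inequality shows that the $j$th term is nonzero with probability at most $2e^{-2j}$. For each fixed $j$, it is $O_P(n^{-1/2})$. Hence $\xi_n=O_P(n^{-1/2})$.

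Call a bounded random function of $(y,x)$ \emph{fixed} if it is jointly Borel, does not depend on $n$, and depends on only finitely many observations. Let $V$ be the linear span of $\gamma$, the fits in the algorithm, and any given finite collection of fixed functions. For large $n$, these generators are independent of the validation sample. Almost surely, therefore, $|h(y,X_i)|\le\|h\|$ for all rational $y$, all validation points, and all rational combinations $h$ of the generators. By continuity in the coefficients this extends to all $h\in V$. Consequently,
\begin{equation}\label{eq:A1}
|\hd(h)-\hd(h')|\le\|h-h'\|,\qquad \hd(h)\le\|h-\gamma\|+\xi_n,\qquad h,h'\in V .
\end{equation}
Since $\|u_k\|\le1$, every candidate satisfies $\|c_k-\gamma\|\le2\|\hg_n-\gamma\|+\xi_n$. This proves (i).

\emph{Step 2: consistency of $\hd$.}
Assume the conditions of (ii), and let $Z_n=r_n(\hg_n-\gamma)$. Then $\|Z_n\|=O_P(1)$. For a fixed function $z$,
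\begin{equation}\label{eq:A2}
r_n\hd(\gamma+z/r_n)\to_P\|z\| .
\end{equation}
The upper bound follows from \eqref{eq:A1} and $r_n\xi_n\to_P0$. For the lower bound, condition on the observations that determine $z$. Because $r_n=o(\sqrt n)$, the $j$th term of $r_n\hd(\gamma+z/r_n)$ converges in probability to $|\E[z(y_j,X)\mid X\in A_j]|$, with $z$ held constant. Now use \eqref{eq:norm}.

Let $\Phi$ be a possibly random 2-Lipschitz map that sends deterministic functions to fixed functions. Let $h_n$ be any linear combination of the fits with $\|r_n(h_n-\gamma)-\Phi(Z_n)\|\to_P0$. Then
\begin{equation}\label{eq:A3}
r_n\big|\hd(h_n)-\|h_n-\gamma\|\big|\to_P0 .
\end{equation}
Indeed, take $F$ from \eqref{eq:tight}. On the event $\|Z_n-z\|\le\epsilon$ for a given $z\in F$, both $r_n\hd(h_n)$ and $r_n\|h_n-\gamma\|$ lie within $2\epsilon+o_P(1)$ of $\|\Phi(z)\|$, by \eqref{eq:A1} and \eqref{eq:A2}. Since $F$ is finite and $\epsilon$ is arbitrary, \eqref{eq:A3} follows. In particular, $r_n\hd(\hg_n)=\|Z_n\|+o_P(1)$.

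\emph{Step 3: some candidate is accurate.}
The functions $Z^{(k)}=r_k(\hg^{(k)}-\gamma)$ are fixed and mutually independent, and $Z^{(k)}$ is distributed as $Z_k$. Define
\[
\Phi_k(z)=\begin{cases}z-\|z\|\,Z^{(k)}/\|Z^{(k)}\|,&\|Z^{(k)}\|>0,\\ 2z,&\|Z^{(k)}\|=0.\end{cases}
\]
This map is 2-Lipschitz and $\|\Phi_k(Z^{(k)})\|=0$. In the first case, $u_k\to_PZ^{(k)}/\|Z^{(k)}\|$ in norm, because $\|\hg_n-\gamma\|\to_P0$. In the second case, $\|Z_n\|u_k$ equals $-Z_n$ up to a function of norm zero. Thus, for each fixed $k$,
\begin{equation}\label{eq:A4}
\|r_n(c_k-\gamma)-\Phi_k(Z_n)\|\to_P0 .
\end{equation}
Writing $D_k=r_n\|c_k-\gamma\|$, we obtain $D_k\le2\|Z_n-Z^{(k)}\|+o_P(1)$.

Take $F$ from \eqref{eq:tight} and discard every $z$ with $P(\|Z_n-z\|\le\epsilon)\to0$. This preserves \eqref{eq:tight}. Each remaining $z$ satisfies $\sum_kP(\|Z^{(k)}-z\|\le\epsilon)=\infty$. By the second Borel--Cantelli lemma, it lies almost surely within $\epsilon$ of some $Z^{(k)}$. Therefore
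\[
\lim_{m\to\infty}\limsup_{n\to\infty}P\Big(\min_{k\le m}\|Z_n-Z^{(k)}\|>2\epsilon\Big)\le\epsilon .
\]
Since $\epsilon$ is arbitrary,
\begin{equation}\label{eq:A5}
\lim_{m\to\infty}\limsup_{n\to\infty}P\Big(\min_{k\le m}D_k>\delta\Big)=0\qquad\text{for every }\delta>0 .
\end{equation}
In particular, $D_*=\min_{k\le k_n}D_k=o_P(1)$.

\emph{Step 4: the selected candidate is accurate.}
Let
\[
\Delta=\sum_{k\le k_n}2^{-k}|r_n\hd(c_k)-D_k| .
\]
By \eqref{eq:A3} and \eqref{eq:A4}, each fixed term is $o_P(1)$. By Step~1, all $D_k$ and $r_n\hd(c_k)$ are at most $2\|Z_n\|+2r_n\xi_n=O_P(1)$. Hence $\Delta=o_P(1)$.

The triangle inequality gives $|r_n\|c_l-c_k\|-D_k|\le D_l$. Thus $r_nQ(l)\le D_l+\Delta$ for every $l$, and $r_nQ(\hat l)\le D_*+\Delta$. For each $k\le k_n$,
\[
r_n\|c_{\hat l}-c_k\|\le r_n\hd(c_k)+2^kr_nQ(\hat l)\le D_k+2^k(D_*+2\Delta).
\]
It follows that, for every $m\le k_n$,
\[
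r_n\|\widetilde\gamma_n-\gamma\|\le2\min_{k\le m}D_k+2^m(D_*+2\Delta).
\]
Let $n\to\infty$ and then $m\to\infty$, using \eqref{eq:A5}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:opt}]
The sequence $\widetilde\gamma_{\lfloor n/2\rfloor}$ is a learner, and $r_n=O(r_{\lfloor n/2\rfloor})$. By Theorem~\ref{thm:remove}, its error is $o_P(1/r_n)$ wherever tightness holds. That set of laws is therefore null.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:holder}]
For $j\ge j_0$, let $\mathcal C_j$ be the set of dyadic cubes of side $2^{-j}$ contained in $\{1/(j+1)<x_1<1/j\}$. Then $|\mathcal C_j|\asymp2^{jd}/j^2$. Fix a nonzero smooth function $0\le\varphi\le1$ with compact support in $(0,1)^d$, and let $\varphi_A$ be its copy rescaled to the cube $A$. Draw $B_j$ independently and uniformly from $\mathcal C_j$, and set
\[
p(y\mid x)=1+\kappa\cos(\pi y)\sum_{j\ge j_0}2^{-js}\varphi_{B_j}(x).
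\]
The summands have disjoint supports and uniformly bounded $C^s$ norms. For a small $\kappa\le1/2$, this defines a prior $\Pi$ on $\mathcal P_s$.

Fix a learner, and let $n_j=\lfloor j2^{j(2s+d)}\rfloor$, so that $r^*_{n_j}\asymp2^{js}$. Let $\widehat B_j$ maximize the average of $\hg_{n_j}(1/2,\cdot)$ over $A\in\mathcal C_j$. The corresponding average of $\gamma$ is $1/2+c2^{-js}$ for $A=B_j$, and $1/2$ otherwise. Thus $P(\widehat B_j=B_j)\to1$ at every law for which $r_n^*\|\hg_n-\gamma\|\to_P0$.

Now condition on all cubes other than $B_j$. Let $P_A$ be the law of the $n_j$ observations when $B_j=A$, and let $P_\circ$ be their law when the $j$th bump is omitted. Then
\[
\int(dP_A/dP_\circ)^2\,dP_\circ\le\big(1+\kappa^22^{-j(2s+d)}\big)^{n_j}\le e^{j/4}.
\]
Two applications of the Cauchy--Schwarz inequality give
\[
\frac1{|\mathcal C_j|}\sum_AP_A(\widehat B_j=A)\le\frac{e^{j/8}}{|\mathcal C_j|}\sum_AP_\circ(\widehat B_j=A)^{1/2}\le\frac{e^{j/8}}{|\mathcal C_j|^{1/2}}\to0 .
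\]
By Fatou's lemma, $P(\widehat B_j=B_j)\to1$ only on a $\Pi$-null set, so $r_n^*$ is unbeatable. Asymptotic tightness is preserved under multiplication by bounded scalars. The last claim therefore follows from Corollary~\ref{cor:opt}.
\end{proof}

\section{Proofs for the Root-$n$ Rate}

\begin{proof}[Proof of Theorem~\ref{thm:root}]
The first part follows the almost-everywhere convolution argument in van der Vaart (1998, Section~8.6). For a finitely supported rational vector $u$ indexed by $\mathcal F$, let
\[
\chi_n(t,u)=\E_t\exp\Big\{\mathrm i\sqrt n\sum_fu_f(\widehat m_n(f)-P_tf)\Big\}.
\]
Let $A$ be the measurable set of $t$ for which $\chi_n(t,u)$ converges for every such $u$, and call the limit $\chi(t,u)$. It contains the non-null set in the hypothesis. Extend all functions of $t$ by zero outside the cube.

We have $\chi_n\ind_A\to\chi\ind_A$ in $L^1$, and translation in finitely many coordinates is continuous in $L^1$. For every finitely supported rational $h$, it follows that $\chi_n(t+h/\sqrt n,u)\to\chi(t,u)$ in measure on $A$. Along a diagonal subsequence, the convergence holds almost everywhere on $A$ for all $(u,h)$. Choose $t$ at which it holds and at which the process has a tight limit $Z$.

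Each submodel that varies only $t_1,\dots,t_m$ is differentiable in quadratic mean, with nonsingular information matrix $(\int e_ie_j/p_t\,d\nu)_{i,j\le m}$. By contiguity, finite-dimensional vectors of normalized errors are tight under $P_{t+h/\sqrt n}$. Their characteristic functions show that, along the subsequence, they converge to the corresponding marginals of $Z$. This extends to real $h\in\mathbb R^m$, because both the total variation distance between the product laws and the change in centering are $O(|h-h'|)$. The estimators are thus regular along the subsequence.

By the convolution theorem (VW, Theorem~3.11.2), each finite marginal of $Z$ is distributed as the sum of a centered Gaussian vector $G$ and an independent vector. For $v=\sum_fu_ff$,
\[
\operatorname{Var}\Big(\sum_fu_fG_f\Big)=\sup_{e\in\operatorname{span}(e_1,\dots,e_m)}\frac{\langle v,e\rangle^2}{\int e^2/p_t\,d\nu}\ge c\,\|\pr_mv\|_2^2 ,
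\]
where $c=\inf p_t>0$ and $\pr_m$ projects on that span. Let $\mathbb W$ be the isonormal process. Apply Anderson's inequality and let $m\to\infty$. This gives
\[
P(Z\in D)\le P\big\{(\sqrt c\,\mathbb W(\pr f))_{f\in\mathcal F}\in D\big\}
\]
for each closed symmetric convex set $D$ that depends on finitely many coordinates. Monotone limits extend the inequality to countable intersections of such sets.

Since $Z$ is tight, for each $\epsilon>0$ there is a finite partition of $\mathcal F$ such that, with probability at least $1-\epsilon$, the oscillation of $Z$ on every cell is at most $\epsilon$. This event is an intersection of the above type, so the Gaussian process has the same property. It therefore has a tight version in $\ell^\infty(\mathcal F)$, and $\pr\mathcal F$ is pregaussian (VW, Theorem~1.5.6 and Example~1.5.10).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:all}]
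For dyadic cubes $A$, take $f_A=\ind\{y\le1/2,\,x\in A\}/\operatorname{vol}(A)$, and let $\widehat m_n(f_A)$ be the average of $\hg_n(1/2,\cdot)$ over $A$. Since $\|\pr f_A\|_2^2=1/\{4\operatorname{vol}(A)\}$ is unbounded, this class has no pregaussian projection. If $\lim r_n/\sqrt n\in(0,\infty]$, then $\sqrt n(\hg_n-\gamma)$ has a tight limit, possibly zero. By Theorem~\ref{thm:root}, this occurs only on a null set. Elsewhere $r_n=o(\sqrt n)$, and Theorem~\ref{thm:remove} applies.

If $P(\|Z\|>0)>0$, then by \eqref{eq:norm} the average of $Z(y_j,\cdot)$ over $A_j$ is nonzero with positive probability for some $j$. That average is the weak limit of $r_n$ times the plug-in error, so the error is not $O_P(n^{-1/2})$.
\end{proof}

\section{Proofs for Stochastic Gradient Descent}

\begin{proof}[Proof of Theorem~\ref{thm:sgd}]
We may assume $\eta\le1/2$ and restrict $y$ to $[0,1]$. On $\Hs$, the operator $T$ is self-adjoint, $0\le T\le I$, and $\langle f,Tf\rangle_\Hs=\E f(X)^2$. It is injective because elements of $\Hs$ are continuous and $X$ has full support. By the spectral theorem, $e^{-tT}\to0$ strongly as $t\to\infty$, and $S^j\to0$ strongly as $j\eta\to\infty$.

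Put $L_if=f-\eta f(X_i)K_{X_i}$, which is self-adjoint on $\Hs$. Let $v_i^x=L_{i+1}\cdots L_nK_x$, with $v_n^x=K_x$. Unrolling \eqref{eq:sgd} gives
\[
\eta^{-1/2}(\hg_n-\gamma)(y,x)=N_n(y,x)-\eta^{-1/2}(L_n\cdots L_1\gamma_y)(x),
\]
where $N_n(y,x)=\sqrt\eta\sum_{i\le n}v_i^x(X_i)\varepsilon_i(y)$. We use the energy inequality familiar from worst-case analyses of gradient descent (Cesa-Bianchi, Long, and Warmuth, 1996):
\[
\|L_if\|_\Hs^2=\|f\|_\Hs^2-\eta\{2-\eta K(X_i,X_i)\}f(X_i)^2\le\|f\|_\Hs^2-\eta f(X_i)^2 .
\]
Since $v_{i-1}^x=L_iv_i^x$, it telescopes. For every realization of the covariates and every $m\le n$,
\begin{equation}\label{eq:energy}
\eta\sum_{i\le m}v_i^x(X_i)^2\le\|v_m^x\|_\Hs^2\le1,\qquad
\eta\sum_{i\le n}(v_i^x-v_i^{x'})(X_i)^2\le\|K_x-K_{x'}\|_\Hs^2 .
\end{equation}

\emph{Step 1: marginals of $N_n$.}
Given the covariates, the summands are independent, centered, and bounded by $\sqrt\eta$. The conditional covariance is
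\begin{equation}\label{eq:condcov}
\eta\sum_{i\le n}v_i^x(X_i)v_i^{x'}(X_i)\Gamma_{X_i}(y,y').
\end{equation}
Given $X_{i+1},\dots,X_n$, the increment $v_{i-1}^x-Sv_i^x$ is centered and has expected squared norm at most $\eta^2$. Hence $\E\|v_{n-j}^x-S^jK_x\|_\Hs^2\le j\eta^2$. Also $\|S^j-e^{-j\eta T}\|_{\rm op}\le j\eta^2$.

Fix $\tau>0$, and let $m=n-\lfloor\tau/\eta\rfloor$, which is positive for large $n$. In the terms of \eqref{eq:condcov} with $i>m$, we may replace $v_i^x$ by $e^{-(n-i)\eta T}K_x$, and likewise for $x'$, at a cost of $o_P(1)$. By Chebyshev's inequality, their sum converges in probability to the integral \eqref{eq:cov} restricted to $[0,\tau]$. By \eqref{eq:energy}, the remaining terms contribute at most
\[
\|v_m^x\|_\Hs\|v_m^{x'}\|_\Hs\to_P\|e^{-\tau T}K_x\|_\Hs\|e^{-\tau T}K_{x'}\|_\Hs ,
\]
which tends to zero as $\tau\to\infty$. Thus \eqref{eq:condcov} converges in probability to \eqref{eq:cov}. The conditional Lindeberg theorem gives convergence of the marginals.

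\emph{Step 2: equicontinuity of $N_n$.}
Condition on the covariates. For any weights $w_i$ and $q\ge2$,
\[
\Big\|\sup_y\Big|\sum_iw_i\varepsilon_i(y)\Big|\Big\|_{L^q}\le C_q\Big(\sum_iw_i^2\Big)^{1/2}.
\]
To see this, symmetrize, order the $Y_i$, and apply the L\'evy and Khinchin inequalities to the partial sums. By \eqref{eq:energy},
\[
\big\|\sup_y|N_n(y,x)-N_n(y,x')|\big\|_{L^q}\le C_q|x-x'|^\zeta .
\]
Kolmogorov chaining with $q\zeta>d$ gives asymptotic equicontinuity in $x$, uniformly in $y$.

For fixed $x$, the weights $w_i=\sqrt\eta\,v_i^x(X_i)$ satisfy $\max_i|w_i|\le\sqrt\eta$ and
\[
\sum_iw_i^2\,|\gamma(y,X_i)-\gamma(y',X_i)|\le C|y-y'|^\zeta .
\]
The bracketing theorem for independent processes (VW, Theorem~2.11.9), with $[0,1]$ partitioned into $O(\epsilon^{-2/\zeta})$ intervals at bracket size $\epsilon$, gives asymptotic equicontinuity in $y$. This holds for every sequence of covariates, and hence unconditionally. A finite grid in $x$ combines the two statements. So $N_n$ converges weakly to the stated limit.

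\emph{Step 3: the remaining term.}
For continuous $f$, let $b_i=L_i\cdots L_1f$ and $b_0=f$. Since $b_i=Sb_{i-1}-\eta\{b_{i-1}(X_i)K_{X_i}-Tb_{i-1}\}$, we have $b_m=S^mf-\sqrt\eta\,R_mf$, where
\[
R_mf(x)=\sqrt\eta\sum_{i\le m}\Big\{(S^{m-i}K_x)(X_i)b_{i-1}(X_i)-\int(S^{m-i}K_x)\,b_{i-1}\,dP_X\Big\}.
\]
This is a sum of martingale differences. For $k\in\Hs$,
\begin{equation}\label{eq:spec}
\|S^jk\|_\infty\le\|k\|_\Hs,\qquad \eta\sum_{j\ge J}\E\big[(S^jk)(X)^2\big]\le\|S^Jk\|_\Hs^2 .
\end{equation}
Let $B_q=\max_{i\le n}(\E\|b_i\|_\infty^q)^{1/q}$, which is finite. The Burkholder--Rosenthal inequality, Minkowski's inequality, and \eqref{eq:spec} give, for $m\le n$,
\[
\|R_mf(x)\|_{L^q}\le C_qB_q,\qquad\|R_mf(x)-R_mf(x')\|_{L^q}\le C_qB_q|x-x'|^\zeta .
\]
Take $q\ge2$ with $q\zeta>d+1$. Chaining yields $(\E\|R_mf\|_\infty^q)^{1/q}\le CB_q$. Thus
\[
B_q\le\max_{i\le n}\|S^if\|_\infty+C\sqrt\eta\,B_q,
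\]
and $B_q\le2\max_{i\le n}\|S^if\|_\infty$ for large $n$, uniformly in $f$.

Apply these bounds to $f=\gamma_y$ and $f=\gamma_y-\gamma_{y'}$. By Assumption~\ref{ass:sgd}(ii) and $\gamma(0,\cdot)=0$, the process $R_n\gamma_y(x)$ has $L^q$ increments at most $C(|y-y'|^\zeta+|x-x'|^\zeta)$. It is therefore asymptotically equicontinuous. For $f=\gamma_y$, Assumption~\ref{ass:sgd}(iii) gives $\E\|b_i\|_\infty^2=O(\eta)$ uniformly over $i\ge n/2$. Splitting the martingale at $n/2$ and using \eqref{eq:spec},
\[
\E\{R_n\gamma_y(x)\}^2\le C\eta+C\|S^{\lfloor n/2\rfloor-1}K_x\|_\Hs^2\to0 .
\]
Hence $\sup_{y,x}|R_n\gamma_y(x)|\to_P0$. With Assumption~\ref{ass:sgd}(iii), this shows that $\sup_y\|L_n\cdots L_1\gamma_y\|_\infty=o_P(\sqrt\eta)$.

Finally, the integrand of the variance is nonnegative and continuous in $t$. It is positive at $t=0$ under the stated conditions.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sgd}]
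In both cases, Assumption~\ref{ass:sgd}(i) follows from $0<\beta<1/2$ and the embedding of $H^a$ into a H\"older space.

(a) We have $\|S^if\|_\infty\le\|S^if\|_\Hs\le\|f\|_\Hs$, which gives part (ii). The spectral theorem gives $\E[(S^if)(X)^2]\le\|f\|_\Hs^2/(2i\eta)$. Combine this with the lower bound on the covariate density and the interpolation inequality $\|h\|_\infty\le C\|h\|_{L^2}^{1-d/(2a)}\|h\|_{H^a}^{d/(2a)}$. The result is
\[
\|S^i\gamma_y\|_\infty\le C(i\eta)^{-(2a-d)/(4a)} .
\]
For $i\ge n/2$, this is $o(n^{-\beta})$ in the stated range.

(b) Here $T$ is the Fourier multiplier $\lambda(\omega)=c(1+|\omega|^2)^{-a}\le1$. For $\eta\le1/2$, write the symbol of $S^i$ as $e^{-\phi}$, where $\phi=-i\log(1-\eta\lambda)\ge i\eta\lambda$. Since $|\partial^\alpha\phi|\le C_\alpha i\eta\lambda(1+|\omega|)^{-|\alpha|}$,
\[
|\partial^\alpha e^{-\phi(\omega)}|\le C_\alpha(1+|\omega|)^{-|\alpha|}e^{-i\eta\lambda(\omega)/2}.
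\]
Multiply the symbol by a smooth cutoff to $1+|\omega|\asymp2^j$. Its inverse Fourier transform then has $L^1$ norm at most $C\exp(-ci\eta2^{-2aj})$, and periodization does not increase this norm. The $j$th Littlewood--Paley block of a periodic $f\in C^s$ has uniform norm at most $C2^{-js}\|f\|_{C^s}$. Therefore
\[
\|S^if\|_\infty\le C\|f\|_{C^s}\sum_{j\ge0}2^{-js}e^{-ci\eta2^{-2aj}}\le C\|f\|_{C^s}(1+i\eta)^{-s/(2a)} .
\]
Since $\|\gamma_y-\gamma_{y'}\|_{C^s}\le L|y-y'|$, part (ii) holds. Part (iii) holds if $(1-2\beta)s/(2a)>\beta$, which is the stated range.
\end{proof}

\section{Proofs for the Delta Method}

We use three facts from Ledoux and Talagrand (1991, Chapters 3, 11, and 12). Let $N(\epsilon)$ denote the $L^2$ covering number of the set in question.
\begin{enumerate}
\item[(G1)] Closures, finite unions, and Lipschitz images of finite products of pregaussian sets are pregaussian.
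\item[(G2)] A pregaussian set satisfies $\epsilon^2\log N(\epsilon)\to0$ (Sudakov). A bounded set with $\int_0^1\sqrt{\log N(\epsilon)}\,d\epsilon<\infty$ is pregaussian (Dudley).
\item[(G3)] Every pregaussian set is contained in $\{\sum_k\alpha_kf_k:\sum_k|\alpha_k|\le1\}$ for some sequence with $\|f_k\|_2\sqrt{\log(k+2)}\to0$ (Talagrand; their Theorem~12.10).
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:delta}]
For a smooth target, the gradients $a_p$ are bounded in $L^2(dy)$. Hence $p\mapsto\psi_p$ is Lipschitz in $L^2(\nu)$.

\emph{(ii) implies (iii).} Take $M(p)=\int p^2dy$.

\emph{(iii) implies (i).}
Let $p_0$ be interior, and choose linearly independent $h_j\in\G-\G$ with dense span in $\mathcal T$. The set $\G-\G$ is convex, symmetric, and weakly compact. For small $\epsilon$, the directions $e_j=\epsilon2^{-j}h_j$ therefore define a full cube of interior laws.

For interior $p$, let $\ell_p\in\mathbb D^*$ be the derivative at the law with $g=1$. Differentiation along segments shows that $\ell_p=\langle\psi_p,\cdot\rangle$ on $\G-\G$. Let $\G_m$ be the set of interior $p$ with $\|\ell_p\|_{\mathbb D^*}\le m$. For $p$ in a countable dense subset of $\G_m$, estimate $P_t\psi_p$ by
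\[
\ell_p(\widehat P_n-p_0)+\langle\psi_p,p_0\rangle .
\]
The error is $\ell_p(\widehat P_n-P_t)$. By (D1) and continuous mapping, these errors have a tight root-$n$ limit in the supremum norm over $p$, for every $t$. Theorem~\ref{thm:root} and (G1) imply that
\begin{equation}\label{eq:nec}
\{\pr\psi_p:p\in\G_m\}\ \text{ is pregaussian for every }m .
\end{equation}
Only smoothness has been used so far. For a curved target,
\[
\langle\pr(\psi_q-\psi_p),q-p\rangle=\langle a_q-a_p,q-p\rangle\ge c\|q-p\|_2^2 .
\]
Thus $\pr\psi_p\mapsto p$ is Lipschitz, and each $\G_m$ is pregaussian.

The closed convex set $(p_0+\G)/2$ consists of interior points, so it is covered by the closures of the $\G_m$. By Baire's theorem, one closure contains a nonempty relatively open subset of it. By convexity and boundedness, that subset contains a translated and rescaled copy of $\G$. Hence $\G$ is pregaussian.

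\emph{(i) implies (ii): the norm.}
By (G1), the set
\[
\mathcal A=\{\psi_p:p\in\G\}\cup\{q/p-1:p,q\in\G\}
\]
is pregaussian. Take a sequence $f_k^\circ$ as in (G3). After interleaving small multiples of an orthonormal basis, we may assume that its terms are nonzero and have dense span. Choose $1\le w_k\to\infty$ so slowly that $f_k=w_kf_k^\circ$ satisfies
\[
\kappa_k:=\|f_k\|_2\sqrt{\log(k+2)}\to0 .
\]
Let $\iota h=(\langle f_k,h\rangle)_k$. This is a bounded injection of $L^2(\nu)$ into the space $\mathbf c_0$ of null sequences. Define $\|h\|_{\mathbb D}=\|\iota h\|_\infty$, and let $\|u\|_*=\sup\{|\langle u,h\rangle|:h\in L^2(\nu),\ \|h\|_{\mathbb D}\le1\}$.

Every $u\in\mathcal A$ has $\|u\|_*\le1$. Moreover, $u_l\in\mathcal A$ and $\|u_l\|_2\to0$ imply $\|u_l\|_*\to0$. To see this, write $u_l=\sum_k\alpha_{lk}f_k^\circ$. From any subsequence, extract a further one along which $\alpha_{lk}\to\alpha_k$ for all $k$. Then $\sum_k\alpha_kf_k^\circ=0$, and $\|u_l\|_*\le\sum_k|\alpha_{lk}-\alpha_k|/w_k\to0$.

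For $P=gp$ and $P'=g'q$ in $\mathcal P$,
\[
c_0^2\|q-p\|_2^2\le\int g'\,\frac{(q-p)^2}p\,d\nu=\langle q/p-1,P'-P\rangle\le\|q/p-1\|_*\|P'-P\|_{\mathbb D}.
\]
As $\|P'-P\|_{\mathbb D}\to0$, this first gives $\|q-p\|_2\to0$, and then $\|q-p\|_2^2=o(\|P'-P\|_{\mathbb D})$. Also,
\[
\theta(P')-\theta(P)-\langle\psi_p,P'-P\rangle=\int\Big\{M(q)-M(p)-\int a_p(q-p)\,dy\Big\}g'\,dx ,
\]
which is $O(\|q-p\|_2^2)$. Since $\|\psi_p\|_*\le1$, the target is Fr\'echet differentiable, and (D2) holds.

\emph{(i) implies (ii): the estimator.}
Let $b_{nk}=\|f_k\|_2\sqrt{n/\log(k+2)}$, and define
\[
\widehat m_{nk}=\frac1n\sum_{i\le n}f_k(W_i)\ind\{|f_k(W_i)|\le b_{nk}\},\qquad U_{nk}=\sqrt n(\widehat m_{nk}-Pf_k).
\]
All densities are at most $B=c_0^{-2}$, so the truncation bias is at most $B\kappa_k/\sqrt n$. Chernoff's bound at parameter $1/b_{nk}$, with $e^v\le1+v+v^2$ for $|v|\le1$, gives
\[
P\{|U_{nk}|>(2B+v)\kappa_k\}\le2(k+2)^{-v},\qquad v>0 .
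\]
A union bound shows that $\sup_k|U_{nk}|/\kappa_k=O_P(1)$. Since $\kappa_k\to0$, the sequence $U_n$ is tight in $\mathbf c_0$. For fixed $k$, truncation affects no observation with probability tending to one, because $Pf_k^2<\infty$. Hence $U_n$ converges weakly in $\mathbf c_0$ to $U=(\mathbb G_Pf_k)_k$, where $\mathbb G_P$ is the $P$-Brownian bridge.

Let $L_0^2=\{h\in L^2(\nu):\int h\,d\nu=0\}$. If $\alpha\in\ell^1$ annihilates $\iota L_0^2$, then $\sum_k\alpha_kf_k$ is constant, so $\sum_k\alpha_kU_k=0$ almost surely. By separability, $U$ lies almost surely in the closure of $\iota L_0^2$.

Let $P=gp$ be interior. For bounded $u(x)$ with $\int u\,dx=0$ and $e\in\operatorname{span}(\G-\G)$, the density
\[
(g+tu)(p+te)=P+t(up+ge)+O(t^2)
\]
belongs to $\mathcal P$ for small $t$. The directions $up+ge$ are dense in $L_0^2$, since any $h\in L_0^2$ has this form with $u=\int h\,dy$ and $e=(h-up)/g\in\mathcal T$. The 1-Lipschitz functions
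\[
\delta_n(z)=\operatorname{dist}\{z,\sqrt n\,\iota(\mathcal P-P)\}
\]
therefore tend to zero on the closure of $\iota L_0^2$. The extended continuous mapping theorem gives $\delta_n(U_n)\to_P0$.

Let $\widehat P_n$ be the first element $P'$ of a fixed countable $L^2$-dense subset of $\mathcal P$ for which $\|\iota P'-\widehat m_n\|_\infty$ is within $1/n$ of its infimum over $\mathcal P$. Then
\[
\|\sqrt n\,\iota(\widehat P_n-P)-U_n\|_\infty\le\delta_n(U_n)+n^{-1/2}\to_P0 ,
\]
which proves (D1). Finally, write $\psi_p=\sum_k\alpha_kf_k$ with $\alpha\in\ell^1$. Differentiability gives
\[
\sqrt n\{\theta(\widehat P_n)-\theta(P)\}=\sum_k\alpha_kU_{nk}+o_P(1)=\frac1{\sqrt n}\sum_{i\le n}\{\psi_p(W_i)-\theta(P)\}+o_P(1).
\]
For the last equality, note that it holds for each finite part of the series. The tails beyond $m$ on both sides are $O_P(\sum_{k>m}|\alpha_k|)$, uniformly in $n$.

\emph{Rates.}
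The densities are bounded above and away from zero. Conditional maximum likelihood over an $\epsilon$-net of $\G$ therefore has squared $L^2$ risk $O\{\epsilon^2+(1+\log N(\epsilon))/n\}$, uniformly in $g$. This is the standard entropy bound; see Yang and Barron (1999) for this and the next argument. Under (i), take $\epsilon=\delta n^{-1/4}$, use (G2), and let $\delta\to0$. This gives $\rho_n=o(n^{-1/4})$.

Conversely, suppose that $\rho_n=O\{n^{-1/4}(\log n)^{-b}\}$. For small $\epsilon$, there is $n\le C\epsilon^{-4}\{\log(1/\epsilon)\}^{-4b}$ with $\rho_n<\epsilon/8$. Take $g=1$, and consider $J$ points of $\G$ that are $\epsilon/2$-separated and lie in a ball of radius $\epsilon$ centered in $\G$. By Markov's inequality, they can be identified from $n$ observations with error probability at most $1/2$. Fano's inequality gives $\log J\le2(n\epsilon^2/c_0+\log2)$. Summing over dyadic radii,
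\[
\log N(\epsilon)\le C\epsilon^{-2}\{\log(1/\epsilon)\}^{-4b}.
\]
Dudley's integral is finite for $b>1/2$, so (i) holds.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rank}]
Assumption~\ref{ass:model} holds, with interior point $p=1$. If $s>d/2$, choose $s'\in(d/2,s)$. Then $\G$ is bounded in the Hilbert tensor product $H^2([0,1]^2)\otimes H^{s'}(\X)$, whose embedding into $L^2(\nu)$ is Hilbert--Schmidt. So $\G$ is pregaussian, and Theorem~\ref{thm:delta} applies.

Conversely, suppose that the delta method applies. Consider $p_u=1+u(x)\cos(\pi y_1)$, with $u$ in a small closed ball $\mathcal U$ of $C^s$. These points are interior. The outcomes are conditionally independent, so $\theta=0$ and
\[
\psi_{p_u}=12\big(F_1-\tfrac12\big)\big(F_2-\tfrac12\big)=12\Big\{y_1-\tfrac12+u(x)\frac{\sin(\pi y_1)}\pi\Big\}\big(y_2-\tfrac12\big).
\]
Hence $\|\pr(\psi_{p_u}-\psi_{p_{u'}})\|_2=c\|u-u'\|_2$ for some $c>0$. By \eqref{eq:nec}, $\mathcal U$ is a countable union of pregaussian sets. It is bounded, convex, and closed in $L^2$, so the Baire argument above shows that it is pregaussian. Its entropy is of order $\epsilon^{-d/s}$, and (G2) forces $s>d/2$.
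\end{proof}

\end{document}
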